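\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\rev}{^{\mathsf{R}}}
\newcommand{\scope}{\;\bullet\;}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\map}{\mathsf{map}}
\newcommand{\card}{\mathsf{card}}
\newcommand{\bl}{\mathrm{bl}}
\newcommand{\Ts}{\mathcal{T}_{\mathsf{succ}}}
\newcommand{\To}{\mathcal{T}_{\mathsf{ord}}}
\newcommand{\sorted}{\mathrm{sorted}}
\newcommand{\nodup}{\mathrm{nodup}}
\newcommand{\same}{\mathrm{same}}

\title{\textsc{Eliminating Word Equations under First-Order Constraints on Positions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

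\begin{document}

\maketitle

\begin{abstract}
We prove that word equations, with reversal, can be eliminated from satisfiability problems about sequences over any set of elements: a system of equations is replaced, effectively, by finitely many substitutions.
The accompanying constraints may be arbitrary first-order sentences about positions and the values stored at them, provided that positions of different sequences are compared only through their values.
No quantifier ranges over sequences.
It follows that two-variable logic on data words stays decidable when unrestricted word equations are added.

The elimination also preserves regular constraints, numbers of distinct values, and polynomial disequations between matrix images of the sequences.
We derive two decidable theories of integer sequences with Presburger arithmetic.
One has regular constraints and a successor on positions; the other can compare values by size.
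In the second, sortedness, injectivity, and equality of value sets may occur on both sides of an implication.
In both, equal length, permutation, and equations with map and filter may occur in conclusions.
Existential quantification over sets of positions makes the first theory undecidable, already with the single equation $xy \doteq yx$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}
The correctness proof of a list-manipulating program usually involves two kinds of facts.
Some describe how lists are cut and joined, and are naturally written as equations between concatenations.
Others describe the data: a list is sorted, has no duplicates, or holds the same values as another list.
Each kind has its own decision procedures.
Makanin's algorithm solves word equations \cite{Mak77}, and logics of data words handle many properties of the second kind \cite{BDMSS11,SZ12}.
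A verification condition, however, contains both kinds at once.

Furia \cite{Fur10} applied word equations to integer sequences and gave a decision procedure for the universal fragment of the resulting theory.
Sortedness and injectivity are universal formulas of that theory, so they can serve as conclusions.
Using them as hypotheses, as every inductive invariant requires, leads to the $\forall^*\exists^*$ fragment, which is undecidable \cite{Dur95}.
Je\.z, Lin, Markgraf, and R\"ummer \cite{JLMR23} later combined word equations with automata that compare each element with finitely many parameters.
They also showed that register automata, which compare elements with one another, give an undecidable theory.
This leaves a basic question: which comparisons among unboundedly many elements can be combined with unrestricted word equations?

We show that equations are no obstacle as long as quantification over positions is first-order.
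Our main result (Theorem~\ref{th:elimination}) takes a system of equations and a bound on quantifier rank, and computes finitely many substitutions that solve the system identically.
Every solution is indistinguishable, by sentences of that rank, from an instance of one of the substitutions.
The sentences may use order and successor within each sequence, and arbitrary relations between values.
The substitutions depend neither on these relations nor on the set of elements.

A transfer principle follows (Corollary~\ref{cor:transfer}).
Take any such logic with equality of values and a fixed number $r \geq 2$ of position variables.
Boolean combinations of its sentences with word equations are decidable if and only if the sentences alone are.
This covers the two-variable logics of Boja\'nczyk et al.\ \cite{BDMSS11} and of Schwentick and Zeume \cite{SZ12}.
The restriction to first-order quantifiers matters: the principle fails once sets of positions may be quantified existentially (Theorem~\ref{th:undecidable}).

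The substitutions can also be chosen to preserve polynomial \emph{disequations} between matrix images of the sequences.
We use this to build two theories of integer sequences with equations, reversal, two-variable sentences, and Presburger arithmetic over elements and numbers of distinct values (Theorem~\ref{th:decidable}).
Validity in these theories is decidable even if conclusions state that two sequences have equal length, are permutations of each other, or agree after mapping and filtering.
Equal length, maps, and filters cannot be allowed in hypotheses in general \cite{BS88,Gam26}.
For duplicate-free sequences, length and permutation are available in hypotheses too.
All our results concern decidability; we claim no complexity bounds.

\paragraph{Paper outline.}
Section~\ref{sec:concatenation} fixes notation and states the published results we use.
Section~\ref{sec:elimination} proves the elimination theorem and the transfer principle.
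Section~\ref{sec:theories} defines the two theories, decides them, and gives undecidable extensions.
Section~\ref{sec:programs} applies them to programs.
Sections~\ref{sec:related} and~\ref{sec:future} discuss related and future work.

\section{Concatenation and Data Words}
\label{sec:concatenation}
We assume familiarity with Ehrenfeucht--Fra\"iss\'e games and B\"uchi's theorem on monadic second-order (MSO) logic over words \cite{Lib04}, with Parikh's theorem, and with quantifier elimination for Presburger arithmetic.

\subsection{Sequences and Equations}
An \emph{involution} on an alphabet $A$ is a map $a \mapsto a\rev$ that is its own inverse.
It extends to $A^*$ by $(a_1 \cdots a_n)\rev = a_n\rev \cdots a_1\rev$.
Throughout, $D$ is a nonempty, possibly infinite, set of \emph{elements} with the identity involution, so that $w\rev$ is the reversal of $w \in D^*$.
The empty sequence is $\epsilon$.
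A \emph{morphism} is a monoid homomorphism, and we write composition by juxtaposition.

Let $X$ be a finite set of sequence variables.
An \emph{equation} over $X$ has the form $s \doteq t$, where $s$ and $t$ are words in the symbols $x$ and $x\rev$ for $x \in X$.
An \emph{assignment} $\mu : X \to A^*$ extends to such words by concatenation and involution, and it \emph{solves} the equation if $\mu(s) = \mu(t)$.
A \emph{system} is a finite set of equations.
Equations contain no constants: we will represent an element by a variable constrained to have length one.

\subsection{Known Results}
The first two propositions concern equations.
A submonoid of $D^*$ is \emph{free} if each of its members factors uniquely over its indecomposable nonempty members, which form its \emph{basis}.

\begin{proposition}[Defect theorem {\cite[Section 1.2]{Lot83}}] \label{prop:defect}
For every finite $W \subseteq D^+$ there is a least free submonoid of $D^*$ containing $W$.
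Its basis has at most $|W|$ members.
\end{proposition}

\begin{proposition}[Solution sets are EDT0L \cite{CDE16,DE20}] \label{prop:edt0l}
Let $A$ be a finite alphabet whose involution has no fixed points.
From a system $E$ over $X$ and regular languages $L_x \subseteq A^*$ for $x \in X$, one can compute a finite alphabet $C \supseteq A$, letters $c_x \in C$, and a finite automaton whose transitions are labeled by endomorphisms of $C^*$, with the following property.
The solutions $\mu$ of $E$ with $\mu(x) \in L_x$ for all $x$ are exactly the assignments $x \mapsto h_1 \cdots h_\ell(c_x)$, where $h_1, \ldots, h_\ell$ labels an accepting path.
\end{proposition}

The other two are needed only in Section~\ref{sec:theories}.
A \emph{data word} is a finite word whose positions carry a label from a finite alphabet and a value from an infinite set.

\begin{proposition}[Two-variable logic \cite{BDMSS11}] \label{prop:fo2}
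Let $\phi$ be a two-variable sentence about data words that uses labels, order and successor on positions, and equality of values.
It is decidable whether $\phi$ has a model in which the numbers of occurrences of the labels satisfy a given Presburger formula.
\end{proposition}
\begin{proof}
Boja\'nczyk et al.\ construct a multicounter automaton that accepts exactly the label sequences of the models of $\phi$.
It has no zero tests, and it accepts in a final state with all counters zero.
Add one counter per label to count its occurrences.
The Presburger formula defines a finite union of linear sets.
At the end of the input, let the automaton choose one of them and subtract from the new counters its base vector and any number of its periods.
Emptiness of the resulting automaton is an instance of Petri net reachability, which is decidable \cite{May84}.
\end{proof}

\begin{proposition}[Counting \cite{Sch05}] \label{prop:counting}
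For a Presburger formula $\pi(c, \overline{a})$, the relation ``at least $b$ integers $c$ satisfy $\pi(c, \overline{a})$'' between $b$ and $\overline{a}$ is effectively Presburger-definable.
\end{proposition}

\section{Eliminating Equations}
\label{sec:elimination}
This section states the main theorem (Section~\ref{sec:statement}), proves it (Section~\ref{sec:proof}), and derives the transfer principle (Section~\ref{sec:transfer}).

\subsection{The Elimination Theorem}
\label{sec:statement}

\paragraph{Position formulas.}
The \emph{positions} of an assignment $\mu : X \to D^*$ are the pairs $(x,i)$ with $1 \leq i \leq |\mu(x)|$.
The \emph{value} $\val{u}$ of $u = (x,i)$ is the $i$th element of $\mu(x)$.
A \emph{position formula} is a first-order formula whose variables range over positions and whose atoms are
\begin{equation*}
u \in x, \qquad u = v, \qquad u < v, \qquad \suc(u,v), \qquad \rho(\val{u_1}, \ldots, \val{u_m}).
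\end{equation*}
Here $u \in x$ says that $u$ is a position of the sequence $x$.
Order and successor hold only between positions of the same sequence.
In the last atom, $\rho \subseteq D^m$ is any relation, and the positions may belong to different sequences.

For assignments $\mu, \mu' : X \to D^*$ we write $\mu \equiv_k \mu'$ if
\begin{itemize}
\item $\mu$ and $\mu'$ satisfy the same position sentences of quantifier rank at most $k$, and
\item $\eta\mu = \eta\mu'$ for every morphism $\eta$ from $D^*$ to a monoid with at most $k$ members.
\end{itemize}
Since $\rho$ is arbitrary, this equivalence is very fine.
For example, let $\phi(u)$ have rank less than $k$.
For each $c \in D$, the sentence $\exists u \scope \phi(u) \wedge \val{u} = c$ has the same truth value under $\mu$ and $\mu'$.
Hence
\begin{equation} \label{eq:sets}
\mu \equiv_k \mu' \quad\text{implies}\quad
\{ \val{u} : \mu \models \phi(u) \} = \{ \val{u} : \mu' \models \phi(u) \}.
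\end{equation}

\paragraph{Polynomial tests.}
A \emph{test} of dimension $d$ is a polynomial $P$ with rational coefficients in the entries of $d \times d$ matrices, one matrix for each $x \in X$.
Given a morphism $\varphi$ from $D^*$ to the multiplicative monoid $\Q^{d \times d}$, we write $P(\varphi\mu)$ for the value of $P$ at the matrices $\varphi(\mu(x))$.
For instance, if $\varphi$ sends every element to the $1 \times 1$ matrix $(2)$, then $|x| \neq |y|$ is a condition of the form $P(\varphi\mu) \neq 0$.

\paragraph{Skeletons and fillings.}
Let $\Gamma$ be the alphabet of the letters $z_i$, $z_i\rev$, and $e_i$ for $1 \leq i \leq 2|X|$, where $z_i\rev \neq z_i$ and $e_i\rev = e_i$.
We call the letters $z_i$ and $e_i$ \emph{blocks}.
A \emph{skeleton} of a system $E$ is a solution $g : X \to \Gamma^*$ of $E$.
A \emph{filling} $\theta$ assigns a nonempty sequence over $D$ to each $z_i$, and a sequence of length one to each $e_i$.
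It extends to a morphism $\Gamma^* \to D^*$ that commutes with the involutions.
Therefore $\theta g$ solves $E$ for every skeleton $g$ and every filling $\theta$.

Finitely many skeletons do not generate all solutions in general: for $xy \doteq yx$, each skeleton fixes the ratio of $|x|$ to $|y|$.
They do suffice up to $\equiv_k$.

\begin{theorem}[Elimination] \label{th:elimination}
From a system $E$, a number $k$, and a test $P$ of dimension $d$, one can compute a finite set $F$ of skeletons of $E$ with the following property.
For every set of elements $D$, every morphism $\varphi : D^* \to \Q^{d \times d}$, and every solution $\mu : X \to D^*$ of $E$ with $P(\varphi\mu) \neq 0$, there are $g \in F$ and a filling $\theta$ such that
\begin{equation*}
\theta g \equiv_k \mu \qquad\text{and}\qquad P(\varphi\theta g) \neq 0.
\end{equation*}
\end{theorem}

With the constant test $P = 1$, the theorem applies to all solutions.

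\subsection{Proof of the Theorem}
\label{sec:proof}
We write a solution as $\theta g$, keep the filling $\theta$, and exchange the skeleton $g$ for one from a finite list.
All the data sit in the filling, so we never have to analyze them.

\begin{lemma} \label{lem:blocks}
Every solution $\mu : X \to D^*$ of $E$ equals $\theta g$ for some skeleton $g$ and filling $\theta$.
\end{lemma}
\begin{proof}
Let $W$ consist of the nonempty sequences among $\mu(x)$ and $\mu(x)\rev$ for $x \in X$.
Let $H$ be the least free submonoid containing $W$, and let $B$ be its basis.
Proposition~\ref{prop:defect} gives $|B| \leq 2|X|$.
The set $H\rev$ is also a free submonoid containing $W$.
Hence $H \subseteq H\rev$, and reversing this inclusion gives $H = H\rev$.
It follows that $B = B\rev$.

Give each set $\{b, b\rev\} \subseteq B$ its own index $i$, and define $\iota : B \to \Gamma^*$ and $\theta$ as follows.
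\begin{itemize}
\item If $b \neq b\rev$, put $\iota(b) = z_i$, $\iota(b\rev) = z_i\rev$, and $\theta(z_i) = b$.
\item If $b = b\rev$, write $b = w c w\rev$ with $|c| \leq 1$.
Put $\iota(b) = z_i e_i z_i\rev$, $\theta(z_i) = w$, and $\theta(e_i) = c$, omitting $z_i$ and $z_i\rev$ if $w = \epsilon$, and omitting $e_i$ if $c = \epsilon$.
\end{itemize}
Fill the unused blocks arbitrarily.
Since $H$ is free, $\iota$ extends to a morphism $H \to \Gamma^*$.
It commutes with the involutions, and $\theta\iota$ is the identity on $H$, because both facts hold on $B$.
Thus $g = \iota\mu$ solves $E$, and $\theta g = \mu$.
\end{proof}

For $w, w' \in \Gamma^*$ write $w \approx_k w'$ if the two words satisfy the same first-order sentences of rank at most $k$ (with order, successor, and letter predicates), and have the same image under every morphism from $\Gamma^*$ to a monoid with at most $k$ members.
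As $\Gamma$ is finite, $\approx_k$ has finitely many classes.
They are regular languages, and automata for them can be computed.

\begin{lemma} \label{lem:game}
If $g(x) \approx_k g'(x)$ for all $x \in X$, then $\theta g \equiv_k \theta g'$ for every filling $\theta$.
\end{lemma}
\begin{proof}
If $\eta$ maps $D^*$ to a monoid with at most $k$ members, then $\eta\theta$ maps $\Gamma^*$ to that monoid.
Hence $\eta\theta g = \eta\theta g'$.

It remains to give Duplicator a winning strategy in the $k$-round game on $\theta g$ and $\theta g'$.
Represent a position of $\theta g$ as a triple $(x,j,p)$, where $j$ is an index of $g(x)$, carrying a letter $\gamma$, and $p$ is an index of $\theta(\gamma)$.
For each $x$, Duplicator has a winning strategy in the $k$-round game on $g(x)$ and $g'(x)$.
When Spoiler picks $(x,j,p)$, she obtains the answer $j'$ to $j$ in that game and picks $(x,j',p)$.
This is a position of $\theta g'$, since $j'$ also carries $\gamma$.
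She answers moves in $\theta g'$ symmetrically.

Corresponding positions belong to the same variable and have the same value, so the atoms $u \in x$ and all atoms about values are preserved.
Equality and order between $(x,j_1,p_1)$ and $(x,j_2,p_2)$ are determined by comparing $j_1$ with $j_2$ and $p_1$ with $p_2$.
Since blocks are filled by nonempty sequences, the second position is the successor of the first exactly in two cases: $j_1 = j_2$ and $p_2 = p_1 + 1$; or $j_2 = j_1 + 1$, $p_1$ is the last index of its factor, and $p_2 = 1$.
The game on $g(x)$ and $g'(x)$ preserves letters, equality, order, and successor, so these atoms are preserved too.
\end{proof}

\begin{lemma} \label{lem:test}
Given regular languages $L_x \subseteq \Gamma^*$, let $G$ be the set of skeletons $g$ of $E$ with $g(x) \in L_x$ for all $x$.
One can compute a finite $G_0 \subseteq G$ such that, for every morphism $\psi : \Gamma^* \to \Q^{d \times d}$, if $P(\psi g) = 0$ for all $g \in G_0$ then $P(\psi g) = 0$ for all $g \in G$.
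\end{lemma}
\begin{proof}
We first remove the fixed points of the involution.
Form $A$ from $\Gamma$ by replacing each $e_i$ with two distinct letters $b_i$ and $b_i\rev$.
Let $\kappa : \Gamma^* \to A^*$ send $e_i$ to $b_i b_i\rev$, and let $\lambda : A^* \to \Gamma^*$ send $b_i$ to $e_i$ and $b_i\rev$ to $\epsilon$; both fix the other letters.
Then $\kappa$ commutes with the involutions and $\lambda\kappa$ is the identity.
So the solutions of $E$ under the constraints $\kappa(L_x)$ are exactly the assignments $\kappa g$ with $g \in G$.
Apply Proposition~\ref{prop:edt0l} to them.
We obtain $G = \{ g_h \}$, where $h$ ranges over the compositions along accepting paths and $g_h(x) = \lambda h(c_x)$.

For each $c \in C$ take a $d \times d$ matrix $M_c$ of fresh indeterminates, and let $R$ be the polynomial ring over $\Q$ in all of them.
For $w \in C^*$, let $M_w$ be the corresponding product of matrices.
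An endomorphism $h$ of $C^*$ induces the $\Q$-algebra endomorphism $\widehat{h}$ of $R$ that sends $M_c$ entrywise to $M_{h(c)}$.
It then sends $M_w$ to $M_{h(w)}$, whence $\widehat{hh'} = \widehat{h}\,\widehat{h'}$.
Let $P_0 \in R$ be the value of $P$ at the matrices $M_{c_x}$.

For a state $q$, let $I_q^i$ be the ideal generated by the polynomials $\widehat{h}(P_0)$, where $h$ is the composition along a path of length at most $i$ from $q$ to a final state.
These ideals increase with $i$.
Moreover, $I_q^{i+1}$ is generated by $I_q^0$ together with the sets $\widehat{h}(I_{q'}^i)$ for the transitions $q \xrightarrow{h} q'$.
So if $I_q^{i+1} = I_q^i$ for all $q$, no ideal ever grows again.
Such an $i$ exists by Hilbert's basis theorem, and we can find it because equality of polynomial ideals is decidable with Gr\"obner bases.
Let $G_0$ consist of the skeletons $g_h$ given by accepting paths of length at most $i$.

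Given $\psi$, evaluate $M_c$ at $\psi\lambda(c)$ for $c \in A$, and arbitrarily for $c \in C \setminus A$.
For an accepted $h$, all words $h(c_x)$ lie in $A^*$, so $\widehat{h}(P_0)$ evaluates to $P(\psi g_h)$.
If this value is zero throughout $G_0$, then $I_q^i$ evaluates to zero for each initial state $q$.
Every accepted $h$ has $\widehat{h}(P_0)$ in one of these ideals, so the value is zero throughout $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:elimination}]
Apply Lemma~\ref{lem:test} to each tuple $(L_x)_{x \in X}$ of $\approx_k$-classes, and let $F$ be the union of the resulting sets $G_0$.
Let $\mu$ be a solution with $P(\varphi\mu) \neq 0$.
By Lemma~\ref{lem:blocks}, $\mu = \theta g'$ for a skeleton $g'$ and a filling $\theta$.
Consider the classes of the words $g'(x)$ and the morphism $\psi = \varphi\theta$.
Since $P(\psi g') \neq 0$, Lemma~\ref{lem:test} gives $g \in F$ with $P(\psi g) \neq 0$ and $g(x) \approx_k g'(x)$ for all $x$.
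By Lemma~\ref{lem:game}, $\theta g \equiv_k \mu$.
\end{proof}

\subsection{A Transfer Principle}
\label{sec:transfer}
For a fixed skeleton $g$, a statement about $\theta g$ can be rewritten as a statement about $\theta$, with the blocks as sequence variables.
For later use, we let formulas contain \emph{set predicates} $S(u)$, interpreted as sets of positions.

A \emph{slot} of $g$ is a pair $o = (x,j)$ with $1 \leq j \leq |g(x)|$.
Its block $\bl(o)$ is the $j$th letter of $g(x)$, unless that letter is some $z_i\rev$; in that case $\bl(o) = z_i$ and we call $o$ \emph{reversed}.
The positions of $\theta g$ correspond bijectively to the pairs $(o,p)$, where $p$ is a position of $\theta$ in the sequence $\bl(o)$, and this correspondence preserves values.
A set $S$ of positions of $\theta g$ thus corresponds to the family of sets $S^o = \{ p : (o,p) \in S \}$, and $|S| = \sum_o |S^o|$.

\begin{lemma} \label{lem:substitution}
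Let $\phi$ be a position sentence with set predicates and at most $r$ position variables, where $r \geq 2$.
From $\phi$ and $g$ one can compute a sentence $\phi[g]$ such that, for every filling $\theta$, the assignment $\theta g$ with sets $S$ satisfies $\phi$ if and only if $\theta$ with the corresponding sets $S^o$ satisfies $\phi[g]$.
The sentence $\phi[g]$ has at most $r$ position variables, and it uses $<$, $\suc$, or a relation on values only if $\phi$ does.
\end{lemma}
\begin{proof}
Translate by induction, keeping track of a slot $o_u$ for each free variable $u$.
The translation commutes with the connectives.
A quantifier $\exists u$ becomes a disjunction, over all choices of $o_u$, of quantifiers $\exists u$ restricted to $u \in \bl(o_u)$.
Atoms about values are unchanged, $S(u)$ becomes $S^{o_u}(u)$, and the truth value of $u \in x$ is determined by $o_u$.

If $o_u = o_v$, the atoms $u = v$, $u < v$, and $\suc(u,v)$ are kept, with their arguments swapped if the slot is reversed.
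If $o_u \neq o_v$, then $u = v$ is false, and $u < v$ is true exactly when $o_u$ precedes $o_v$ within one variable.
In this case $\suc(u,v)$ is false unless $o_v$ immediately follows $o_u$.
If it does, the atom says that $u$ is last in its block and $v$ is first in its block, with ``first'' and ``last'' exchanged for a reversed slot.
Being first or last is expressible with $\suc$ and one reused variable.
\end{proof}

\begin{corollary}[Transfer] \label{cor:transfer}
Fix a set $D$, a family of named relations on $D$ that includes equality, a subset of $\{<, \suc\}$, and $r \geq 2$.
Let $\mathcal{L}$ be the set of position sentences over this vocabulary with at most $r$ position variables and any number of sequence variables.
Satisfiability is decidable for Boolean combinations of equations and sentences of $\mathcal{L}$ if and only if it is decidable for $\mathcal{L}$.
\end{corollary}
\begin{proof}
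Assume that $\mathcal{L}$ is decidable; the other direction is trivial.
Sentences of $\mathcal{L}$ can say that a sequence is nonempty, that it has length one, and that two sequences of length one differ.
A disequation $s \not\doteq t$ holds exactly when, for some sequences $y, y', y''$ and some $e, e'$ of length one,
\begin{equation*}
s \doteq t e y, \quad\text{or}\quad t \doteq s e y, \quad\text{or}\quad s \doteq y e y' \text{ and } t \doteq y e' y'' \text{ with } e \text{ different from } e'.
\end{equation*}
Passing to disjunctive normal form, it therefore suffices to decide $E \wedge \phi$ for a system $E$ and $\phi \in \mathcal{L}$.
Apply Theorem~\ref{th:elimination} with $P = 1$ and with $k$ the rank of $\phi$.
Then $E \wedge \phi$ is satisfiable if and only if some filling satisfies $\bigvee_{g \in F} \phi[g]$.
This disjunction belongs to $\mathcal{L}$, and so does the statement that the blocks form a filling.
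\end{proof}

A tuple of sequences can be written as a single data word: put the sequences one after another, and label each position with its variable.
That the labels come in the right order is a two-variable condition.
The original order and successor are the new ones restricted to positions of the same variable.
Taking for $D$ the pairs of a label and a value, the corollary thus shows that equations can be added to two decidable logics:
\begin{itemize}
\item two-variable logic with order and successor on positions and equality of values \cite{BDMSS11};
\item two-variable logic with order on positions and with order and successor on values \cite[Corollary 3.2]{SZ12}.
\end{itemize}

\section{Two Theories of Integer Sequences}
\label{sec:theories}
We now take $D = \Z$ and use Theorem~\ref{th:elimination} in full.
We define two theories because two-variable logic on data words is undecidable when it has order and successor on positions together with order on values \cite{BDMSS11}.

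\subsection{The Theories $\Ts$ and $\To$}

\subsubsection{Syntax and Semantics}
There are sequence variables $x, y, \ldots$ and integer variables $a, b, \ldots$.
A \emph{guard} is a Presburger formula $\pi(c, \overline{a})$, viewed as a condition on an element $c$, with integer variables $\overline{a}$ as parameters.
Terms are given by
\begin{equation*}
t \quad ::= \quad \epsilon \mid x \mid [a] \mid t\,t \mid t\rev \mid \map_f(t).
\end{equation*}
The term $[a]$ denotes a sequence of length one.
In the last term, $f$ is a partial function from $\Z$ to $\Z$ whose graph is given by a Presburger formula, again with parameters.
The operation $\map_f$ applies $f$ to each element and drops the elements at which $f$ is undefined.

The position formulas of both theories have two variables, which may be requantified.
They use the atoms $u \in x$, $u = v$, $u < v$, $\val{u} = \val{v}$, and guards $\pi(\val{u}, \overline{a})$.
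In addition, $\Ts$ has $\suc(u,v)$, whereas $\To$ has $\val{u} < \val{v}$.
A \emph{formula} of either theory is a Boolean combination of:
\begin{enumerate}
\item equations $s \doteq t$ between terms;
\item Presburger formulas in the integer variables;
\item position sentences of the theory;
\item constraints $a = \card\{ \val{u} : \phi(u) \}$, which count the distinct values at the positions satisfying a position formula $\phi$ of the theory;
\item in $\Ts$ only, regular constraints $x \in \mathcal{A}$, where $\mathcal{A}$ is a finite automaton whose transitions are labeled by guards.
\end{enumerate}
A formula is \emph{satisfiable} if it holds for some values of the sequence and integer variables, and \emph{valid} if it holds for all values.
We write $\card(x)$ for the number of distinct values in $x$.
We also apply predicates to terms without $\map$, by naming such a term with a fresh variable and an equation.

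\subsubsection{Examples}
\label{sec:examples}
\begin{enumerate}
\item \textbf{Injectivity}, in both theories:
\begin{equation*}
\nodup(x) \quad\triangleq\quad \forall u, v \scope u \in x \wedge u < v \Rightarrow \val{u} \neq \val{v}.
\end{equation*}

\item \textbf{Inclusion of value sets}, in both theories:
\begin{equation*}
\forall u \scope u \in x \Rightarrow (\exists v \scope v \in y \wedge \val{u} = \val{v}).
\end{equation*}
We write $\same(x,y)$ for inclusion in both directions.

\item \textbf{Sortedness}, in $\To$:
\begin{equation*}
\sorted(x) \quad\triangleq\quad \forall u, v \scope u \in x \wedge u < v \Rightarrow \val{u} \leq \val{v}.
\end{equation*}

\item \textbf{No adjacent repetition}, in $\Ts$:
\begin{equation*}
\forall u, v \scope u \in x \wedge \suc(u,v) \Rightarrow \val{u} \neq \val{v}.
\end{equation*}

\item \textbf{Duplicate-free sequences}, in both theories.
If $\nodup(x)$ holds, then $\card(x)$ is the length of $x$, and $x \doteq y[b]y' \wedge a = \card(y)$ places $b$ at index $a + 1$.
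Between duplicate-free sequences, $\same$ is the permutation relation.

\item \textbf{Maps and filters}, in both theories.
For $f(c) = c + 1$, the operation $\map_f$ is the pointwise increment $x \oplus 1$ of \cite{Fur10}.
For a partial identity it is a filter.
For a constant $f$, the equation $\map_f(x) \doteq \map_f(y)$ says that $|x| = |y|$.
If $f$ is the identity on $\{a\}$, it says that $a$ occurs equally often in $x$ and $y$.
In the conclusion of an implication tested for validity, with $a$ fresh, this expresses permutation of arbitrary sequences.
\end{enumerate}

\paragraph{Comparison with earlier theories.}
Equations can name the first element of a sequence, so satisfiability in the quantifier-free theory of \cite{Fur10} translates into $\Ts$.
So does satisfiability of the equations with parametric automata of \cite{JLMR23}, for linear integer arithmetic.
On the other hand, neither of our theories has atoms such as $\val{u} \geq 2\val{v}$, which appear in the last example of \cite{Fur10}.

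\subsection{Deciding the Theories}

\subsubsection{A Decision Procedure}
\label{sec:procedure}
The procedure tests satisfiability of a formula whose negation normal form contains $\map$ only in negated equations.
It reduces this question to formulas without equations.
A \emph{basic formula} of either theory is a conjunction of a position sentence of that theory with set predicates, a Presburger formula, and constraints $a = |S|$.
A model of a basic formula interprets its sequence variables, integer variables, and set predicates.

\begin{enumerate}
\item Pass to disjunctive normal form and treat each conjunction separately.
Replace each term $[a]$ by a fresh variable, together with a sentence saying that it has one position, of value $a$.
In negated equations, push $\map$ and reversal down to the variables, composing the functions.
Then replace each $x\rev$ there by a fresh $x'$, and add $x' \doteq x\rev$.
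The result has the form
\begin{equation*}
E \wedge \Phi \wedge \Delta.
\end{equation*}
Here $E$ is a system, $\Phi$ is a conjunction of literals of kinds 2--5, and $\Delta$ is a conjunction of disequations between concatenations of terms $\map_f(x)$, where $f$ may be the identity.

\item Compute a number $k$ and a test $P$ by Lemma~\ref{lem:parameters} below.
Then compute the set $F$ of Theorem~\ref{th:elimination}.

\item Express $\Phi \wedge \Delta$ as a finite disjunction of basic formulas, by Lemma~\ref{lem:basic}.

\item For each of these basic formulas $\Psi$ and each $g \in F$, form a basic formula $\Psi[g]$ over the blocks.
To do so, translate the position sentence by Lemma~\ref{lem:substitution}, and replace $a = |S|$ by $a = \sum_o a_o \wedge \bigwedge_o a_o = |S^o|$ with fresh variables $a_o$.
Require also that the blocks form a filling and that each $S^o$ lies within $\bl(o)$.

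\item Accept if some $\Psi[g]$ is satisfiable, as decided by Lemma~\ref{lem:succ} or Lemma~\ref{lem:ord}.
\end{enumerate}

Set predicates and their sizes need not be preserved by $\equiv_k$.
This causes no difficulty, because Theorem~\ref{th:elimination} is applied to $\Phi \wedge \Delta$, and the sets serve only to evaluate that formula on a fixed skeleton.

\subsubsection{Correctness}

\begin{lemma} \label{lem:parameters}
One can compute $k$ and a test $P$ such that the following hold for every value of the integer variables.
The truth of $\Phi$ is invariant under $\equiv_k$, and there is a morphism $\varphi$ such that an assignment $\mu$ satisfies $\Delta$ exactly when $P(\varphi\mu) \neq 0$.
\end{lemma}
\begin{proof}
Let $k$ exceed the rank of every position formula in $\Phi$, and let $k \geq 2^{q^2}$ whenever $\Phi$ contains an automaton with $q$ states.
Once the integer variables are fixed, guards are unary relations on $\Z$.
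Position sentences are then invariant by definition, and cardinality constraints by~(\ref{eq:sets}).
Acceptance by an automaton is determined by a morphism into the Boolean $q \times q$ matrices, so it is invariant too.

The matrices $U = \left(\begin{smallmatrix} 1 & 1 \\ 0 & 1 \end{smallmatrix}\right)$ and $V = \left(\begin{smallmatrix} 1 & 0 \\ 1 & 1 \end{smallmatrix}\right)$ generate a free monoid.
Enumerate the integers and send the $i$th one to $U^i V$.
This defines an injective morphism $\nu : \Z^* \to \Q^{2 \times 2}$.
Each $\map_f$ is an endomorphism of $\Z^*$.
Let $\varphi$ be the direct sum of the morphisms $\nu\,\map_f$ for the functions $f$ in $\Delta$.
For a disequation $s \not\doteq t$ of $\Delta$, the entries of $\nu(s) - \nu(t)$ are polynomials in the entries of the matrices $\varphi(\mu(x))$.
The disequation holds exactly when the sum of their squares is nonzero.
Let $P$ be the product of these sums, or $P = 1$ if $\Delta$ is empty.
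Only $\varphi$ depends on the integer variables.
\end{proof}

\begin{lemma} \label{lem:basic}
One can compute finitely many basic formulas of the same theory such that an interpretation of the variables satisfies $\Phi \wedge \Delta$ if and only if it extends to a model of one of them.
\end{lemma}
\begin{proof}
Basic formulas are closed under conjunction, so we treat each literal separately, with fresh auxiliary symbols.
Literals of kinds 2 and 3 are already basic.

For a cardinality constraint, require that $S$ consist of positions that satisfy $\phi$ and have distinct values, and that every position satisfying $\phi$ share its value with a member of $S$.
These are two-variable conditions.
Add $b = |S|$, and either $a = b$ or $a \neq b$.

For a regular constraint, classify elements by the set of guards they satisfy.
This turns $\mathcal{A}$ into an automaton over a finite alphabet, which we complement if the literal is negative.
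An accepting run is described in the usual way with $\suc$, two variables, and one set predicate per state.

Consider finally a term $s = \map_{f_1}(x_1) \cdots \map_{f_m}(x_m)$.
Let $S_i$ be the set of positions of $x_i$ whose value lies in the domain of $f_i$.
The length of $s$ is $\sum_i |S_i|$.
The sequence $s$ has the element $c$ at index $b + 1$ exactly when, for some $i$, there is a singleton $\{u\} \subseteq S_i$ with
\begin{equation*}
f_i(\val{u}) = c \qquad\text{and}\qquad
b = |S_1| + \cdots + |S_{i-1}| + |\{ v \in S_i : v < u \}|.
\end{equation*}
All these sets are described by two-variable conditions, and $f_i(\val{u}) = c$ is a guard with the additional parameter $c$.
Now $s \not\doteq t$ holds exactly when $s$ and $t$ have different lengths or have different elements at some common index.
\end{proof}

It remains to decide basic formulas.
As at the end of Section~\ref{sec:transfer}, we may merge the sequences into one, using set predicates as labels.
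We may also assume that this sequence is nonempty, since the empty case is a problem of Presburger arithmetic.

\begin{lemma} \label{lem:succ}
Satisfiability of basic formulas of $\Ts$ is decidable.
\end{lemma}
\begin{proof}
For given parameters $\overline{a}$, the \emph{type} of an integer is the set of guards of the formula that it satisfies.
Label each position with the set predicates that hold there, a claimed type $T$, and an optional mark.
Replace each guard by a test of the claimed type.
Require that positions with equal values claim the same type, and that each occurring value have exactly one marked position.
This gives a sentence $\phi$ as in Proposition~\ref{prop:fo2}.

Let $n_T$ be the number of marked positions claiming $T$ in a model of $\phi$.
The truth of $\phi$ is invariant under injective renaming of values.
Distinct types describe disjoint sets of integers.
Hence some injective renaming makes all claims true if and only if, for every $T$, at least $n_T$ integers have type $T$.
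By Proposition~\ref{prop:counting}, this is a Presburger condition on $\overline{a}$ and the numbers $n_T$.

Each $n_T$ and each $|S|$ is a sum of label counts.
Conjoin the condition with the arithmetic constraints of the basic formula, and quantify the integer variables existentially.
Proposition~\ref{prop:fo2} decides whether $\phi$ has a model satisfying the result.
\end{proof}

The next proof lists the positions by increasing value and uses leftmost and rightmost witnesses, following Schwentick and Zeume \cite{SZ12}.
We give it in full because we also need guards and counting.

\begin{lemma} \label{lem:ord}
Satisfiability of basic formulas of $\To$ is decidable.
\end{lemma}
\begin{proof}
\emph{Guards.}
After quantifier elimination, every guard is a Boolean combination of atoms $mc \leq t(\overline{a})$ and $mc \equiv t(\overline{a}) \pmod N$, with constants $m \geq 0$, linear terms $t$, and a common modulus $N$.
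For $m > 0$, replace $mc \leq t$ by $c \leq b$, where $b$ is a new variable constrained to equal $\lfloor t/m \rfloor$.
Split into cases according to the residues of the integer variables modulo $N$ and the truth values of the atoms with $m = 0$.
Record each case in the Presburger part.
The only remaining guards are $c \leq b$, for $b$ in a finite set $B$ of variables, and $c \equiv j \pmod N$, for constants $j$.

\emph{Normal form.}
Treat these guards as unary predicates.
With additional set predicates, put the position sentence in Scott normal form (see \cite{SZ12}):
\begin{equation} \label{eq:scott}
(\forall u \forall v \scope \chi) \ \wedge\ \bigwedge_i (\forall u \exists v \scope \chi_i),
\end{equation}
where $\chi$ and the $\chi_i$ are quantifier-free.
The \emph{color} of a position is the set of unary predicates true at it.
For distinct positions $p$ and $q$, the truth of a quantifier-free formula at $(p,q)$ depends only on their colors, on the \emph{side} of $p$ on which $q$ lies (left or right), and on the \emph{level} of $q$ (whether $\val{q}$ is lower than, equal to, or higher than $\val{p}$).

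\emph{Listing by value.}
Given a model, choose an interval $[a_0, a_1]$ containing all its values and the values of the variables in $B$, with $N$ dividing $a_0$.
For each $c = a_0, \ldots, a_1$ in turn, write the \emph{separator} $(c \bmod N, \{ b \in B : c \leq b \})$, followed by the colors of the positions of value $c$, in any order.
This is a word over a finite alphabet.

Call a word over this alphabet \emph{well formed} if it starts with a separator and contains a color, the residues of its separators run cyclically from $0$, their subsets of $B$ are weakly decreasing, and each color agrees with the preceding separator about the guards.
This is a regular condition.
We call the occurrences of colors \emph{points}; the points between a separator and the next, or after the last one, form a \emph{row}.
The word determines the colors and relative levels of its points.
Call it \emph{orderable} if some linear order on its points makes~(\ref{eq:scott}) true.

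The basic formula is satisfiable exactly when there are a well-formed orderable word, values of the integer variables, and a multiple $a_0$ of $N$ such that:
\begin{itemize}
\item the arithmetic constraints hold, with $|S|$ read as the number of points whose color contains $S$;
\item each $b \in B$ equals $a_0 - 1$ plus the number of separators containing $b$.
\end{itemize}
Indeed, the listing of a model has these properties.
Conversely, giving the successive rows the values $a_0, a_0 + 1, \ldots$ makes the guards agree with the colors.
By Parikh's theorem, it therefore suffices to show that orderability is effectively regular.
We express it in MSO logic.

\emph{Certificates.}
A \emph{request} $\tau$ consists of a color, a side, and a level.
A \emph{certificate} provides two sets of points for each request $\tau$: a set $Q_\tau$ of requesting points, and a set $K_\tau$ of points of the requested color, with at most one in each row.
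For $p \in Q_\tau$, define $\omega_\tau(p) \in K_\tau$ according to the requested level.
If the level is ``equal'', it is the member in the row of $p$.
If the level is ``lower'' or ``higher'', it is the member in the nearest row strictly below or above $p$, respectively, that meets $K_\tau$.
A certificate must satisfy three conditions.
\begin{enumerate}
\item[(a)] For $p \in Q_\tau$, the point $\omega_\tau(p)$ exists and differs from $p$.
\item[(b)] Every point $p$ satisfies $\chi(p,p)$.
For every $i$, either $\chi_i(p,p)$ holds, or $p \in Q_\tau$ for a request $\tau$ whose color, side, and level make $\chi_i(p,\cdot)$ true.
\item[(c)] The following directed graph on the points is acyclic.
For $p \in Q_\tau$, it has the edge $\omega_\tau(p) \to p$ if the requested side is left, and the opposite edge otherwise.
For distinct $p$ and $q$, it has the edge $p \to q$ whenever placing $q$ to the left of $p$ would falsify $\chi(p,q) \wedge \chi(q,p)$.
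\end{enumerate}
Given a certificate, any linear order in which all edges point to the right satisfies~(\ref{eq:scott}).

Conversely, fix a linear order satisfying~(\ref{eq:scott}).
Put $p$ in $Q_\tau$ if some other point has the color, side, and level $\tau$ relative to $p$.
Suppose that $\tau$ asks for color $\gamma$ on the left; the right side is symmetric.
For the level ``equal'', let $K_\tau$ contain the leftmost $\gamma$-point of each row.
For ``lower'', let $K_\tau$ contain each $\gamma$-point that is leftmost among the $\gamma$-points of its own row and all lower rows.
The level ``higher'' is treated in the same way, with higher rows.

In each case $\omega_\tau(p)$ is the leftmost $\gamma$-point at the requested level.
To check this for ``lower'', let $q$ be the leftmost $\gamma$-point in the rows below $p$.
Then $q \in K_\tau$.
Every other $\gamma$-point below $p$ lies to the right of $q$, so it is not in $K_\tau$ unless its row is lower than that of $q$.
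Thus $\omega_\tau(p) = q$.
It follows that $\omega_\tau(p)$ lies strictly on the requested side of $p$ whenever $p \in Q_\tau$.
This gives (a), and (b) follows from~(\ref{eq:scott}).
All edges point to the right, which gives (c).

Conditions (a) and (b), and the edge relation, are first-order definable on the word from the sets $Q_\tau$ and $K_\tau$.
Acyclicity is MSO-definable.
So the existence of a certificate is MSO-definable, and B\"uchi's theorem completes the proof.
\end{proof}

\begin{theorem} \label{th:decidable}
In each of $\Ts$ and $\To$, satisfiability is decidable for formulas whose negation normal form contains $\map$ only in negated equations.
Equivalently, validity is decidable for formulas whose negation normal form contains $\map$ only in unnegated equations.
\end{theorem}
\begin{proof}
Step 1 of the procedure preserves satisfiability.
Suppose that $\mu$ satisfies $E \wedge \Phi \wedge \Delta$ for some values of the integer variables.
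By Lemma~\ref{lem:parameters} and Theorem~\ref{th:elimination}, some $\theta g$ with $g \in F$ satisfies $\Phi \wedge \Delta$ for the same values.
Conversely, every $\theta g$ solves $E$.
By Lemmas~\ref{lem:basic} and~\ref{lem:substitution}, there are a filling $\theta$ and integer values for which $\theta g$ satisfies $\Phi \wedge \Delta$ exactly when one of the formulas $\Psi[g]$ is satisfiable.
Lemmas~\ref{lem:succ} and~\ref{lem:ord} decide this.
\end{proof}

\subsection{Undecidable Extensions}

\begin{theorem} \label{th:undecidable}
Each of the following extensions makes the satisfiability problem of Theorem~\ref{th:decidable} undecidable.
\begin{enumerate}
\item In either theory, allowing $\map$ in unnegated equations.
\item In either theory, allowing constraints $a = |x|$ on arbitrary sequences.
\item In $\Ts$, allowing existentially quantified set predicates in position sentences.
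This holds even if the formula consists of $xy \doteq yx$ and one such sentence without guards.
\end{enumerate}
\end{theorem}
\begin{proof}
Both theories can restrict sequences to $\{0,1\}^*$, so the first two parts follow from known results.
\begin{enumerate}
\item B\"uchi and Senger \cite{BS88} showed that word equations over two letters are undecidable with the two functions that erase one of the letters.
These functions are instances of $\map$.

\item Word equations over two letters with length equalities are undecidable, by a theorem of Gambhir \cite[Theorem 5]{Gam26}; see also \cite{Euc26}.

\item Consider an instance $(\alpha_i, \beta_i)_i$ of Post's correspondence problem, with nonempty words over $\Sigma$.
Write $w^{(j)}$ for the word $w$ with each letter tagged by $j \in \{1,2\}$.
Let $L$ be the regular language of nonempty concatenations of the words $\alpha_i^{(1)} \beta_i^{(2)}$.
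The instance is solvable exactly when, in some member of $L$, the letters tagged $1$ and the letters tagged $2$ spell the same word.

Use set predicates for a coloring of the positions by $\Sigma$, and for two disjoint sets $H_1, H_2$ of positions of $y$.
Require the following, for $j = 1, 2$.
\begin{enumerate}
\item[(a)] The sequence $x$ is nonempty and duplicate-free, and positions with equal values have equal colors.
\item[(b)] Each value of $x$ occurs exactly once in $H_j$.
\item[(c)] If $v \in H_j$, $\suc(u,v)$, and $\val{v}$ is not the first value of $x$, then $\val{u}$ occurs in $H_j$ at or before $u$.
\item[(d)] The colors along $H_1 \cup H_2$, each tagged with the index of its set, spell a member of $L$.
\end{enumerate}
All four are two-variable conditions, where (d) uses further sets to describe a run of an automaton.

Suppose that they hold together with $xy \doteq yx$, and let $x = d_1 \cdots d_n$.
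A nonempty duplicate-free sequence is not a proper power, so $y$ is a power of $x$.
Every occurrence of $d_{i+1}$ in $y$ thus directly follows an occurrence of $d_i$.
By (b) and (c), each $H_j$ carries the values $d_1, \ldots, d_n$ in this order.
By (a), the two sets spell the same word of colors, and by (d) the instance is solvable.

Conversely, take a member of $L$ in which both tags spell the same word $w$, of length $n$.
Let $x = 1\,2 \cdots n$, color each value $p$ by the $p$th letter of $w$, and let $y = x^{2n}$.
If the $i$th letter of the chosen member is the $p$th letter with tag $j$, put the $p$th position of the $i$th copy of $x$ into $H_j$.
All conditions are then satisfied. \qedhere
\end{enumerate}
\end{proof}

Without the equation, the sentences in part 3 are decidable by Proposition~\ref{prop:fo2}.
Corollary~\ref{cor:transfer} therefore does not extend to existential monadic second-order logic.

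\section{Verifying Sequence-Manipulating Programs}
\label{sec:programs}
We revisit the two programs of \cite{Fur10}.
In both, $w$ denotes the input and $y$ the result built so far.

\paragraph{Reversal.}
The program empties a stack $s$ into $y$, maintaining the invariant $s\,y\rev \doteq w$.
Its preservation is the formula
\begin{equation*}
s\,y\rev \doteq w \ \wedge\ s \doteq s'[b] \quad\Rightarrow\quad s'\,(y[b])\rev \doteq w.
\end{equation*}
This belongs to both theories as it stands, and needs no axioms about reversal.

\paragraph{Mergesort.}
For a duplicate-free input, the full functional specification is $\sorted(y) \wedge \nodup(y) \wedge \same(y,w)$.
It is a formula of $\To$, and it may be assumed of the recursive calls.
The division into halves is described exactly by $w \doteq l\,r \wedge \card(l) = \lfloor \card(w)/2 \rfloor$.
The merging loop has the invariant
\begin{equation*}
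I(y,l,r) \quad\triangleq\quad \sorted(y\,l) \wedge \sorted(y\,r) \wedge \nodup(y\,l\,r) \wedge \same(y\,l\,r, w).
\end{equation*}
The branch that takes an element from $r$ yields the verification condition
\begin{equation*}
I(y,l,r) \ \wedge\ l \doteq [b]\,l' \ \wedge\ r \doteq [c]\,r' \ \wedge\ c < b
\quad\Rightarrow\quad I(y[c], l, r').
\end{equation*}
Theorem~\ref{th:decidable} applies to the whole implication, including its quantified hypotheses, and likewise to the other verification conditions.
If the input may contain duplicates, $\sorted$ and $\same$ remain available on both sides, but permutation is available only in conclusions.

\section{Related Work}
\label{sec:related}

\paragraph{Theories of sequences.}
Furia \cite{Fur10} encodes integers in unary and reduces to word equations over four letters.
The closest later work is that of Je\.z et al.\ \cite{JLMR23}.
They handle general element theories and give complexity bounds.
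Their reduction maps all elements that satisfy the same guards to one representative, which does not preserve a property such as injectivity.
Ours leaves the data untouched and bounds the number of blocks instead.
Their undecidability theorem for register automata is the precedent for part 3 of Theorem~\ref{th:undecidable}.
Wang and Appel \cite{WA23} combine quantified array properties with concatenation, under restrictions on the equations.
Over finite alphabets, equations with an involution and regular constraints were decided in \cite{DGH05}.

\paragraph{Data words.}
The equation-free problems that we reach rest on \cite{BDMSS11,SZ12}.
Lemmas~\ref{lem:succ} and~\ref{lem:ord} adapt those results to guards and counting.
Dartois, Filiot, and Lhote \cite{DFL18} decide a two-variable logic with regular predicates along the order of values, and their work anticipates the regularity used in Lemma~\ref{lem:ord}.
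Tan \cite{Tan12} studies ordered data with set and linear constraints.
To our knowledge, these logics have not previously been combined with unrestricted word equations.

\paragraph{Disequations and counting.}
Ciobanu and Zetzsche \cite{CZ24} decide word equations over finite alphabets with regular constraints and counting inequations, using the EDT0L description of solutions.
The observation that negated counting constraints are tractable where positive ones are not is theirs.
The use of Hilbert's basis theorem in Lemma~\ref{lem:test} goes back to the proofs of Ehrenfeucht's conjecture \cite{AL85,Gub86}, and the chain of ideals is the usual algorithm for polynomial automata \cite{BDSW17}.
Lemma~\ref{lem:game} is a composition argument in the tradition of Feferman and Vaught \cite{FV59}.
Our contribution is to apply both methods to the skeletons supplied by the defect theorem, which makes the elimination independent of the data.

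\section{Future Work}
\label{sec:future}
Our procedure is expensive: the number of $\approx_k$-classes grows non-elementarily with $k$, and Lemma~\ref{lem:succ} relies on Petri net reachability.
We do not know whether $\To$ has an elementary decision procedure.
It would also be useful to add sums of elements to the conclusions.
Theorem~\ref{th:elimination} already covers disequations between sums, through the morphism $c \mapsto \left(\begin{smallmatrix} 1 & c \\ 0 & 1 \end{smallmatrix}\right)$, so only the equation-free problem remains.
Finally, Corollary~\ref{cor:transfer} and Theorem~\ref{th:undecidable} leave open which individual register automata can be combined with word equations.

\begin{thebibliography}{99}

\bibitem{AL85} M.~H. Albert and J.~Lawrence. A proof of Ehrenfeucht's conjecture. \emph{Theoret. Comput. Sci.}, 41, 1985.

\bibitem{BDSW17} M.~Benedikt, T.~Duff, A.~Sharad, and J.~Worrell. Polynomial automata: zeroness and applications. In \emph{LICS}, 2017.

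\bibitem{BDMSS11} M.~Boja\'nczyk, C.~David, A.~Muscholl, T.~Schwentick, and L.~Segoufin. Two-variable logic on data words. \emph{ACM Trans. Comput. Log.}, 12(4), 2011.

\bibitem{BS88} J.~R. B\"uchi and S.~Senger. Definability in the existential theory of concatenation and undecidable extensions of this theory. \emph{Z. Math. Logik Grundlag. Math.}, 34, 1988.

\bibitem{CDE16} L.~Ciobanu, V.~Diekert, and M.~Elder. Solution sets for equations over free groups are EDT0L languages. \emph{Internat. J. Algebra Comput.}, 26(5), 2016.

\bibitem{CZ24} L.~Ciobanu and G.~Zetzsche. Slice closures of indexed languages and word equations with counting constraints. In \emph{LICS}, 2024. arXiv:2405.07911.

\bibitem{DFL18} L.~Dartois, E.~Filiot, and N.~Lhote. Logics for word transductions with synthesis. In \emph{LICS}, 2018. arXiv:1701.03670.

\bibitem{DE20} V.~Diekert and M.~Elder. Solutions to twisted word equations and equations in virtually free groups. \emph{Internat. J. Algebra Comput.}, 30(4), 2020. arXiv:1701.03297.

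\bibitem{DGH05} V.~Diekert, C.~Guti\'errez, and C.~Hagenah. The existential theory of equations with rational constraints in free groups is PSPACE-complete. \emph{Inform. and Comput.}, 202(2), 2005.

\bibitem{Dur95} V.~G. Durnev. Undecidability of the positive $\forall\exists^3$-theory of a free semigroup. \emph{Siberian Math. J.}, 36(5), 1995.

\bibitem{FV59} S.~Feferman and R.~L. Vaught. The first order properties of products of algebraic systems. \emph{Fund. Math.}, 47, 1959.

\bibitem{Fur10} C.~A. Furia. What's decidable about sequences? arXiv:1001.2100, 2010.

\bibitem{Gam26} S.~Gambhir. Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897, 2026.

\bibitem{Gub86} V.~S. Guba. Equivalence of infinite systems of equations in free groups and semigroups to finite subsystems. \emph{Mat. Zametki}, 40(3), 1986.

\bibitem{JLMR23} A.~Je\.z, A.~W. Lin, O.~Markgraf, and P.~R\"ummer. Decision procedures for sequence theories. In \emph{CAV}, 2023. arXiv:2308.00175.

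\bibitem{Lib04} L.~Libkin. \emph{Elements of Finite Model Theory}. Springer, 2004.

\bibitem{Lot83} M.~Lothaire. \emph{Combinatorics on Words}. Addison-Wesley, 1983.

\bibitem{Mak77} G.~S. Makanin. The problem of solvability of equations in a free semigroup. \emph{Mat. Sbornik}, 103(2), 1977.

\bibitem{May84} E.~W. Mayr. An algorithm for the general Petri net reachability problem. \emph{SIAM J. Comput.}, 13(3), 1984.

\bibitem{Sch05} N.~Schweikardt. Arithmetic, first-order logic, and counting quantifiers. \emph{ACM Trans. Comput. Log.}, 6(3), 2005.

\bibitem{SZ12} T.~Schwentick and T.~Zeume. Two-variable logic with two order relations. \emph{Log. Methods Comput. Sci.}, 8(1), 2012. arXiv:1110.1439.

\bibitem{Tan12} T.~Tan. Automata for two-variable logic over trees with ordered data values. arXiv:1212.3251, 2012.

\bibitem{WA23} Q.~Wang and A.~W. Appel. A solver for arrays with concatenation. \emph{J. Automat. Reason.}, 67, 2023.

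\bibitem{Euc26} Undecidability of word equations with length constraints via a ternary Euclidean algorithm. Preprint, arXiv:2612.41401.

\end{thebibliography}

\end{document}
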